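\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bopt}{\beta_{\mathrm{opt}}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{Step #1:} }
\newcommand{\pstep}[1]{\par\medskip\noindent\emph{Proof of step #1:} }
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The Exact Noise Amplification of Approximate Subspace-Sparse Recovery with Corrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
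\maketitle

\begin{abstract}
A noisy point near a union of subspaces can be represented by other noisy points so that those of its own subspace reconstruct it with error at most $\beta\eps$, while the remaining coefficients are $O(\eps)$. Here $\eps$ bounds the norm of the noise on each point. For subspaces with inradius $r$ and incoherence $\mu<r$, the known guarantee for constrained $\ell_1$-minimization has $\beta$ of order at least $1/(r-\mu)$. In this paper, we ask for the smallest $\beta$ that any algorithm can guarantee for small $\eps$. For all $r\le 1/2$, we show that the answer is of order $1/\sqrt{r(r-\mu)}$, and we give its exact value whenever $\mu\ge\min\{15r/16,\,2r^{4/3}\}$. The lower bound comes from one dictionary that admits arbitrarily many valid labelings, and it assumes nothing about the algorithm. It is attained by a single convex program followed by a rescaling. For $\mu\ge4r/5$, we also find the best constant of constrained $\ell_1$-minimization over all tolerances. This constant is strictly larger, by a factor that approaches two. Moreover, we show that the square-root dependence on the gap $r-\mu$ remains necessary under Gaussian noise.
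\end{abstract}

\begin{IEEEkeywords}
Union of subspaces, sparse representation, corrupted dictionary, minimax lower bound, subspace inradius, subspace incoherence, approximate recovery.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} datasets are well described by a union of low-dimensional subspaces, with one subspace for each class. Sparse methods for classification and clustering use this structure by writing a point $y$ as a combination of the columns of a dictionary $Y$ that consists of other data points \cite{Wright,EV}. They work when the large coefficients fall on points from the subspace of $y$. Without noise, $\ell_1$-minimization has this property as soon as the inradius $r$ of the points in each subspace exceeds the incoherence $\mu$ of that subspace with the other points \cite{SC}. Necessary and sufficient conditions for the noise-free case are now known as well \cite{RVY,Kaba}.

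With noise, both $y$ and the dictionary are corrupted. Elhamifar, Soltanolkotabi and Sastry \cite{ESS} proposed to judge a representation by two numbers. The first is the error with which the points of the correct subspace reconstruct $y$. The second, which we call the \emph{leakage}, is the $\ell_1$-norm of the other coefficients. For noise of size $\eps$, they analyzed the program
\begin{equation}\label{eq:l1}
\min\|c\|_1\quad\text{s.t.}\quad\|y-Yc\|_2\le\gamma\eps,
\end{equation}
with $\gamma$ equal to $1/r$ times a logarithmic factor. Up to such factors, they bounded the error by $\eps/(r-\mu)$ and the leakage by $\eps/(r(r-\mu))$.

A second group of results asks when the leakage of the Lasso is exactly zero. Random data are treated in \cite{SEC}. Wang and Xu \cite{WX} treat deterministic data and bounded noise, with an incoherence defined through dual directions, and larger noise levels are admitted in \cite{CJW,TV} under related conditions. These results do not aim at a small reconstruction error. For instance, the bounded-noise theorem of \cite{WX} needs a weight of order $\eps/(r-\mu)$ on the $\ell_1$-norm, which leaves a residual of at least that order. On the negative side, Wang, Wang and Singh \cite{WWS} show that bounded noise can disconnect the similarity graph.

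Notice that if the labels of the columns were known, an error of $(1+1/r)\eps$ would be possible with no leakage, whatever the value of $\mu$. The results above leave open whether an algorithm without the labels has to pay for a small gap $r-\mu$, and how much. We are not aware of an earlier lower bound for this question.

\medskip\noindent\textbf{Paper Contributions.}
We determine the smallest error compatible with $O(\eps)$ leakage. Its order is $\eps/\sqrt{r(r-\mu)}$, so the dependence on the gap in \cite{ESS} can be improved by a square root and no further. Unless $\mu$ is small compared with $r$, our lower and upper bounds agree in the leading constant. For a small gap, the optimal algorithm also has the least possible leakage, up to a constant factor, among algorithms with nearly optimal error. We then show that no tolerance makes \eqref{eq:l1} optimal, and that with the tolerance of \cite{ESS} its error does grow like $1/(r-\mu)$. These results are for bounded noise. For Gaussian noise in a fixed dimension, we prove a lower bound with the same exponent of the gap.

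\medskip\noindent\textbf{Paper Organization.}
Section~\ref{sec:problem} defines the minimax problem and states the results. Section~\ref{sec:theory} contains the constructions and the proofs, and Section~\ref{sec:conclusion} says what remains open. Three lemmas are proved in the Appendix.

\section{Problem Formulation and Main Results}\label{sec:problem}
We write $\|\cdot\|$ for the Euclidean norm. Let $\cS_1,\dots,\cS_L$ be subspaces of $\R^n$, and let the columns of $X_j$ be $N_j$ unit vectors in $\cS_j$. The matrix $X\in\R^{n\times N}$ lists all these vectors in an unknown order. Let $x$ be a unit vector in one of the subspaces, $\cS_i$. We observe
\[
y=x+z,\qquad Y=X+Z .
\]
The subscript $i$ selects the columns or coefficients that belong to $\cS_i$, and the subscript $-i$ selects all the others. We use the two geometric quantities of \cite{ESS}.

\begin{definition}[inradius and incoherence]
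The inradius and the incoherence of the $j$-th subspace are
\[
r_j\triangleq\min_{w\in\cS_j,\,\|w\|=1}\|X_j^\top w\|_\infty,\qquad
\mu_j\triangleq\max_{w\in\cS_j,\,\|w\|=1}\|X_{-j}^\top w\|_\infty ,
\]
with $\mu_1=0$ if $L=1$.
\end{definition}

Equivalently, $r_j$ is the radius of the largest ball of $\cS_j$ inside the convex hull of the columns of $\pm X_j$. Hence every $w\in\cS_j$ equals $X_jc$ for some $c$ with $\|c\|_1\le\|w\|/r_j$, a fact used in \cite{SC,ESS}.

Throughout the paper, $0<\mu<r\le1/2$ and $\Delta\triangleq r-\mu$. We denote by $\cI(r,\mu,\eps)$ the set of all instances, of any size and dimension, such that $r_j\ge r$ and $\mu_j\le\mu$ for every $j$, and such that $z$ and all columns of $Z$ have norm at most $\eps$.

\begin{definition}[achievable pair]
A \emph{decoder} is any map from $(y,Y)$ to $c\in\R^N$. It may depend on $r$, $\mu$ and $\eps$. It \emph{achieves} $(\beta,\alpha)$ if there is $\eps_0>0$ such that, for all $\eps\le\eps_0$ and all instances in $\cI(r,\mu,\eps)$,
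\begin{equation}\label{eq:goal}
\|y-Y_ic_i\|\le\beta\eps,\qquad\|c_{-i}\|_1\le\alpha\eps .
\end{equation}
We denote by $\bopt$ the infimum of all $\beta$ for which some decoder achieves $(\beta,\alpha)$ with $\alpha<\infty$.
\end{definition}

\begin{remark}
Condition \eqref{eq:goal} is the approximate subspace-sparse recovery property of \cite{ESS}, with the constants made explicit. The main theorem of \cite{ESS} is stated for Gaussian noise. Its proof uses only the norms of the noise vectors and an estimate of $\|Z_ic_i\|$ that follows from them by the triangle inequality. It therefore applies to bounded noise as well.
\end{remark}

To state the value of $\bopt$, define, for $0\le\tau\le1/r$,
\[
s(\tau)\triangleq\sqrt{r^{-2}-\tau^2},\qquad m(\tau)\triangleq\sqrt{\mu^{-2}-\tau^2},\qquad\sigma(\tau)\triangleq s(\tau)/m(\tau),
\]
and let
\begin{equation}\label{eq:betas}
\beta_0\triangleq1+\frac1r,\qquad
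\beta_*\triangleq\max_{0\le\tau\le1/r}\frac{1+\tau}{\sqrt{1-\sigma(\tau)}},\qquad
\beta_1\triangleq\frac{1+r}{\sqrt{r\Delta}} .
\end{equation}
We will see that the maximizer $\tau_*$ is unique and that
\begin{equation}\label{eq:order}
\frac1{2\sqrt{r\Delta}}\le\beta_*<\beta_1 .
\end{equation}
Write $s_*,m_*,\sigma_*$ for the values at $\tau_*$, and set
\[
\lambda\triangleq\frac1{2\sqrt{s_*(m_*-s_*)}},\qquad t\triangleq2\lambda s_*m_* .
\]
The decoder that we analyze is
\begin{equation}\label{eq:decoder}
c=(1+t\eps)\,\hat c,\qquad
\hat c\in\operatorname*{argmin}_{c'}\ \|y-Yc'\|^2+\lambda\eps\,(1+\|c'\|_1)^2 .
\end{equation}
Both of its ingredients have appeared before. Rosenbaum and Tsybakov \cite{RT} suggest a penalty that is quadratic in the $\ell_1$-norm for regression with a corrupted design, and Zou and Hastie \cite{ZH} rescale the elastic net to undo its shrinkage.

\begin{theorem}\label{thm:main}
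\begin{enumerate}
\item For every $\beta>\beta_*$, the decoder \eqref{eq:decoder} achieves $(\beta,\alpha)$ with $\alpha=2/(r\sqrt{r\Delta})$.
\item If $\mu\ge\min\{15r/16,\,2r^{4/3}\}$, then every pair achieved by any decoder satisfies
\begin{equation}\label{eq:tradeoff}
\beta+\frac{\mu}{\sigma_*}\,\frac{\alpha}{M-1}\ \ge\ \sqrt{\frac M{M-1}}\;\beta_*\qquad\text{for all integers }M\ge2 .
\end{equation}
In particular, $\bopt=\beta_*$.
\item For all $0<\mu<r\le1/2$, we have $\big(1-\sqrt{\mu+\mu^2}\big)^{1/2}\beta_*\le\bopt\le\beta_*$.
\end{enumerate}
\end{theorem}

The factor in part 3 exceeds $1/3$ and tends to $1$ as $\mu\to0$. Thus, by \eqref{eq:order}, $\bopt$ always has order $1/\sqrt{r\Delta}$.

\begin{remark}
The leakage in part 1 is also of the right order when $\mu\ge15r/16$. In this range $\sigma_*^2\ge3/4$, by Lemma~\ref{lem:constants} below. Taking $M=2$ in \eqref{eq:tradeoff}, every decoder with $\beta\le1.2\,\beta_*$ has $\alpha\ge\beta_*/(6r)\ge1/(12r\sqrt{r\Delta})$.
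\end{remark}

\begin{remark}
The formula for $\beta_*$ reflects two competing effects. If the representation of $x$ has $\ell_1$-norm $\tau$, then the noise can displace the reconstruction by $(1+\tau)\eps$. In our construction, the residual also points along one of many candidate directions with pairwise cosine $\sigma$, and the decoder cannot tell which of them lies in $\cS_i$. This multiplies the error by $1/\sqrt{1-\sigma}$. A larger $\tau$ strengthens the first effect, but the inradius condition then forces the candidates apart, through $\sigma\le\sigma(\tau)$.
\end{remark}

The next result says how far tuning alone can improve the constrained program.

\begin{theorem}\label{thm:l1}
Let $\mu\ge4r/5$.
\begin{enumerate}
\item With $\gamma=\beta_1/2$, the program \eqref{eq:l1} achieves $(\beta,\beta/\mu)$ for every $\beta>\beta_1$.
\item If \eqref{eq:l1} achieves $(\beta,\alpha)$ with some tolerance $\gamma>0$, then $\beta\ge\beta_1$. If, in addition, $\gamma\le\beta_1$, then
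\begin{equation}\label{eq:l1lower}
\beta\ge\frac{\mu\beta_0^2}{4\gamma\Delta},\qquad\alpha\ge\frac{\beta_0^2}{4\gamma\Delta}.
\end{equation}
\end{enumerate}
\end{theorem}

The instance that proves \eqref{eq:l1lower} has $n=N\le1/\mu+4$. On it, the tolerance prescribed in \cite{ESS} stays bounded as $\mu\uparrow r$. Hence the growth $1/\Delta$ in both bounds of \cite{ESS} is attained at that tolerance.

\begin{example}
Let $r=0.1$ and $\mu=0.099$. With known labels, the error constant is $\beta_0=11$. Without them, the best possible constant is $\beta_*\approx57.6$. The best tuning of \eqref{eq:l1} gives $\beta_1=110$, while the constant in \cite{ESS} exceeds $(1+3r/\Delta)(1+1/r)=3311$. In general, substituting $u=r\tau$ in \eqref{eq:betas} gives
\[
\lim_{\mu\uparrow r}\sqrt{r\Delta}\;\beta_*=\max_{0\le u\le1}(r+u)\sqrt{1-u^2}.
\]
The right-hand side tends to $1/2$ as $r\to0$, so that $\beta_1/\beta_*$ approaches $2$.
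\end{example}

Finally, the square root of the gap is needed for random noise too.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ with the following property. Let $\mu\ge49r/50$ and $n\ge9/r$, and let the entries of $z$ and $Z$ be independent $\mathcal N(0,\eps^2/n)$ variables. Suppose that, for all small $\eps$, a decoder satisfies \eqref{eq:goal} with probability at least $0.9$ for every noise-free configuration in $\R^n$ with $N\le C/\Delta$ and with $r_j\ge r$, $\mu_j\le\mu$ for all $j$. Then
\[
\beta+2r\alpha\ge\frac1{16\sqrt{n\,r\Delta}} .
\]
\end{theorem}

With probability $0.9$, all the Gaussian noise vectors have norm at most $\eps(1+O(\sqrt{\log(N)/n}))$. Hence, for fixed $r$ and $n$, part 1 of Theorem~\ref{thm:main} matches this bound up to a factor $O(\sqrt{\log(1/\Delta)})$.

\section{Minimax Subspace-Sparse Recovery Theory}\label{sec:theory}
In this section, $P$ is the orthogonal projection onto $\cS_i$ and $P^\perp=I-P$. We denote by $c^0$ a representation of $x$ by the columns of $X_i$ with least $\ell_1$-norm, padded with zeros. It satisfies
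\begin{equation}\label{eq:c0}
\|c^0\|_1\le1/r,\qquad\|y-Yc^0\|=\|z-Zc^0\|\le\beta_0\eps .
\end{equation}

\subsection{Preliminary Lemmas}
The first lemma collects what we need about the constants.

\begin{lemma}\label{lem:constants}
The maximizer $\tau_*$ in \eqref{eq:betas} is unique, lies in $(1,1/r)$, and satisfies
\begin{equation}\label{eq:crit}
\tau_*(1+\tau_*)=\frac{2m_*^2s_*}{m_*+s_*}.
\end{equation}
The bounds \eqref{eq:order} hold, and $s_*(m_*-s_*)\le3\Delta/r^3$. If $\mu\ge15r/16$, then $\sigma_*^2\ge3/4$. If $\mu\ge2r^{4/3}$, then $\sigma_*^2\ge2\mu$. In both cases, $\sigma_*^2>\mu+\mu^2$.
\end{lemma}

The programs in \eqref{eq:l1} and \eqref{eq:decoder} have optimality conditions of the same form. For $\theta>0$, call $c$ \emph{$\theta$-stationary} if $e\triangleq(y-Yc)/\eps$ satisfies $Y^\top e\in\theta\,\partial\|c\|_1$. That is, $\|Y^\top e\|_\infty\le\theta$ and $c_l(Y^\top e)_l=\theta|c_l|$ for every entry $c_l$. As in \cite{WX}, we split $e$ along $\cS_i$ and its complement. Put
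\[
W\triangleq1+\|c\|_1,\quad\Lambda\triangleq\frac{\|c_{-i}\|_1}{\eps},\quad\nu\triangleq\frac{Pe}{\theta},\quad b\triangleq\|P^\perp e\|,\quad q\triangleq\frac{PY_{-i}c_{-i}}{\eps}.
\]
Since $P^\perp(y-Y_ic_i)=P^\perp(z-Z_ic_i)$, we have
\begin{equation}\label{eq:split}
P(y-Y_ic_i)=\eps(\theta\nu+q),\qquad\|P^\perp(y-Y_ic_i)\|\le\eps W .
\end{equation}
The second lemma reduces the small-noise analysis to three dimensions, uniformly in $n$ and $N$.

\begin{lemma}\label{lem:limit}
(a) On an instance in $\cI(r,\mu,\eps)$, every $\theta$-stationary vector satisfies
\[
r\|e\|\,(\|e\|-\beta_0)\le\theta\,(W+\|e\|).
\]
(b) Take a sequence of such instances and stationary vectors, with $\eps\to0$ and with $W$, $\|e\|$, $\theta$ and $1/\theta$ bounded. Identify the span of $x,\nu,q$ isometrically with a subspace of $\R^3$. Then $x,\nu,q,W,\Lambda,b,\theta$ converge along a subsequence. Their limits, denoted by the same letters, satisfy
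\begin{equation}\label{eq:limit}
\|\nu\|\le\frac1r,\quad\ip{\nu}{x}=W-1,\quad\|q\|\le\mu\Lambda,\quad\Lambda\le\ip{\nu}{q}+\frac{b(W-b)}\theta .
\end{equation}
Consequently,
\begin{equation}\label{eq:leak}
\frac{\theta\Delta}{r}\,\Lambda\le b(W-b),\qquad b\le W\le\beta_0 .
\end{equation}
\end{lemma}

The third lemma is the inequality that produces the exact constant.

\begin{lemma}\label{lem:key}
Let $x,\nu,q$ be vectors with $\|x\|=1$, $\|\nu\|\le1/r$ and $\ip{\nu}{x}\ge0$, and let $W=1+\ip{\nu}{x}$. If $\|q\|\le\mu\big(\ip{\nu}{q}+W/(4\lambda)\big)$, then
\[
\|\lambda W\nu+q-tx\|^2+W^2\le\beta_*^2 .
\]
\end{lemma}

\subsection{Main Results}
We first build a dictionary with $M$ valid labelings. We then use the noise to place one point $y$ near a different subspace in each labeling, which gives the lower bound. After that, we analyze \eqref{eq:decoder} and \eqref{eq:l1}, and we end with Gaussian noise. By the \emph{cosine} between two subspaces we mean the cosine of their smallest principal angle. If all pairwise cosines are at most $\mu$, then $\mu_j\le\mu$ for every $j$.

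Fix $M\ge2$ and numbers $\tau\in(1,1/r)$, $\sigma\in(0,1)$, $\mu_0\in(0,\mu)$ and $\kappa\in(r,1)$ such that
\begin{equation}\label{eq:params}
\mu_0+\mu_0^2\le\sigma^2,\qquad\kappa^2\mu_0^2\Big(\tau^2+\frac{s(\tau)^2}{\sigma^2}\Big)>1 .
\end{equation}
Let $\rho=\mu_0/\sigma$ and $p=\lceil1/\mu_0\rceil$. Then $p\mu_0\ge1$ and $p\rho^2\le1$. Let $u_1,\dots,u_p\in\R^{p-1}$ be the unit vertices of a regular simplex, so that
\begin{equation}\label{eq:simplex}
\ip{u_j}{u_{j'}}=-\frac1{p-1}\ \ (j\ne j'),\qquad\sum_ju_j=0,\qquad\frac1p\sum_ju_ju_j^\top=\frac I{p-1}.
\end{equation}
The ambient space is the orthogonal sum $T\oplus\R^M\oplus E_1\oplus\dots\oplus E_M$. Here $T$ is a plane with orthonormal basis $x_0,x_1$, and each $E_k$ is a copy of the $3\times(p-1)$ matrices with the Frobenius inner product. Choose unit vectors $v_1,\dots,v_M\in\R^M$ with pairwise inner products $\sigma$. The $M$ candidates for the subspace of $y$ are
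\[
\cS^{(k)}\triangleq T\oplus\R v_k\oplus E_k .
\]
Let $G=\operatorname{diag}(\mu_0,\mu_0,\rho)$ and $H=(I-G^2)^{1/2}$. Identify $T\oplus\R v_k$ with $\R^3$ through the basis $x_0,x_1,v_k$, and define isometries $U_{kj}:\R^3\to\cS^{(k)}$ by
\[
U_{kj}\,\xi\triangleq G\xi\ \oplus\ H\xi u_j^\top,\qquad j=1,\dots,p .
\]
Denote the range of $U_{kj}$ by $V_{kj}$.

The dictionary consists of a shared set $A\subset T$ and of sets $B_k\subset\cS^{(k)}$. For $B_k$, take a finite set $\mathcal D$ of unit vectors of $\R^3$ with inradius at least $\kappa$, and let $B_k=\bigcup_jU_{kj}\mathcal D$. For $A$, take any finite set of unit vectors of $T$ with inradius at least $1/\tau$ and with $|\ip{a}{x_0}|\le1/\tau$ for all $a\in A$. For example, with $\psi=\arccos(1/\tau)$, one may take polar angles running from $\psi$ to $\pi-\psi$ in steps of at most $2\psi$.

The \emph{$k$-th labeling} assigns $A\cup B_k$ to $\cS^{(k)}$, and assigns $U_{lj}\mathcal D$ to $V_{lj}$ for all $l\ne k$ and all $j$.

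\begin{theorem}[Ambiguous Dictionary]\label{thm:dictionary}
Under each of the $M$ labelings, every inradius is strictly larger than $r$, and the cosine between any two subspaces is at most $\mu_0$.
\end{theorem}

\begin{pf}
The subspaces $V_{lj}$ have inradius at least $\kappa>r$. The rest takes two steps.
\step1 We bound the cosines.
\step2 We show that $A\cup B_k$ has inradius larger than $r$ in $\cS^{(k)}$.

\pstep1 For $l\ne k$, the projection of $U_{lj}\xi$ onto $\cS^{(k)}$ is $\mu_0\xi_1x_0+\mu_0\xi_2x_1+\sigma\rho\,\xi_3v_k$, which has norm $\mu_0\|\xi\|$. So the cosine between $V_{lj}$ and $\cS^{(k)}$ is $\mu_0$. As $V_{l'j'}\subset\cS^{(l')}$, this also bounds the cosine between $V_{lj}$ and $V_{l'j'}$ for $l\ne l'$. For $j\ne j'$, \eqref{eq:simplex} gives
\[
U_{lj}^\top U_{lj'}=G^2-\frac{H^2}{p-1}=-\frac{I-pG^2}{p-1}.
\]
Since $p\mu_0^2\le p\rho^2\le1$, this matrix has norm $(1-p\mu_0^2)/(p-1)$. That is at most $\mu_0$, because $p\mu_0\ge1$.

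\pstep2 Let $w\in\cS^{(k)}$ have norm $1/r$. By compactness, it suffices to find $a\in A\cup B_k$ with $|\ip{a}{w}|>1$. Let $w_T$, $w_0$ and $w_E$ be the components of $w$ in $T$, $T\oplus\R v_k$ and $E_k$. If $\|w_T\|>\tau$, a point of $A$ will do. Otherwise, $U_{kj}^\top w=Gw_0+Hw_Eu_j$, and \eqref{eq:simplex} yields
\begin{align*}
\frac1p\sum_j\|U_{kj}^\top w\|^2&=\|Gw_0\|^2+\frac{\|Hw_E\|_F^2}{p-1}\\
&\ge\mu_0^2\|w_T\|^2+\rho^2\big(r^{-2}-\|w_T\|^2\big)
\ \ge\ \mu_0^2\tau^2+\rho^2s(\tau)^2\ >\ \kappa^{-2}.
\end{align*}
The three inequalities use $1-\rho^2\ge(p-1)\rho^2$, then $\rho>\mu_0$, and then \eqref{eq:params}. Hence $\|U_{kj}^\top w\|>1/\kappa$ for some $j$, and some $\xi\in\mathcal D$ has $|\ip{U_{kj}\xi}{w}|>1$.
\end{pf}

\begin{theorem}[Lower Bound for All Decoders]\label{thm:lower}
If $\sigma_*^2>\mu+\mu^2$, then every achievable pair satisfies \eqref{eq:tradeoff}.
\end{theorem}

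\begin{pf}
Take $\tau=\tau_*$ and $\sigma$ with $\mu+\mu^2<\sigma^2<\sigma_*^2$. Since $\mu^2(\tau_*^2+s_*^2/\sigma_*^2)=1$ and $s_*>0$, condition \eqref{eq:params} holds for all $\mu_0$ close to $\mu$ and all $\kappa$ close to $1$. Let the observed matrix $Y$ have the columns $A\cup B_1\cup\dots\cup B_M$. Let $v$ be the unit vector in the direction of $v_1+\dots+v_M$. For each $k$, we can write
\[
v=\sqrt{1-d^2}\,v_k+d\,v_k',\qquad d^2=\frac{M-1}M\,(1-\sigma),
\]
where $v_k'\in\R^M$ is a unit vector orthogonal to $\cS^{(k)}$. Fix $\omega\in(\tau,1+\tau)$, and let the observed point be
\[
y=x_0+\frac{\omega\eps}d\,v .
\]
\step1 For small $\eps$, we show that $(y,Y)$ arises from an instance in $\cI(r,\mu,\eps)$ under each of the $M$ labelings.
\step2 We show that no vector $c$ is good for all of them.

\pstep1 Let $Q_k$ rotate $x_0$ toward $v_k'$ by the angle $\tau\eps$, and fix the orthogonal complement of these two vectors. In the $k$-th instance, the subspace of $y$ is $Q_k\cS^{(k)}$. Each column $a\in A\cup B_k$ has the noise-free version $Q_ka$, and all other columns carry no noise.

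Every $a\in A\cup B_k$ is orthogonal to $v_k'$ and has $|\ip{a}{x_0}|\le1/\tau$, since $\mu_0<r<1/\tau$. Thus
\[
\|Q_ka-a\|=|\ip{a}{x_0}|\,\|Q_kx_0-x_0\|\le\eps .
\]
The rotation preserves the inradius and raises each cosine by at most $\tau\eps$. By Theorem~\ref{thm:dictionary}, all geometric conditions hold once $\mu_0+\tau\eps\le\mu$. Finally, put $\chi=\omega\eps\sqrt{1-d^2}/d$, and take the unit vector
\[
x=Q_k(\cos\chi\;x_0+\sin\chi\;v_k)=x_0+\tau\eps v_k'+\chi v_k+O(\eps^2).
\]
Then $y-x=(\omega-\tau)\eps v_k'+O(\eps^2)$, which has norm at most $\eps$ for small $\eps$.

\pstep2 The decoder returns the same $c$ in all $M$ instances. Let $h_k$ be the $\ell_1$-norm of its coefficients on $B_k$, and choose $k$ with the smallest $h_k$. In the $k$-th instance, the leakage is $\sum_{l\ne k}h_l\ge(M-1)h_k$. Hence $h_k\le\alpha\eps/(M-1)$. The vector $v$ is orthogonal to $A$, and $|\ip{a}{v}|\le\rho$ for $a\in B_k$. Therefore, in the same instance,
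\[
\beta\eps\ \ge\ \ip{v}{y-Y_ic_i}\ \ge\ \frac{\omega\eps}d-\rho h_k\ \ge\ \frac{\omega\eps}d-\frac{\rho\,\alpha\eps}{M-1}.
\]
Divide by $\eps$, use $\rho\le\mu/\sigma$, and let $\omega\uparrow1+\tau_*$ and $\sigma\uparrow\sigma_*$. This gives \eqref{eq:tradeoff}.
\end{pf}

We now show that this lower bound is attained.

\begin{theorem}[Optimal Reconstruction]\label{thm:upper}
For every $\beta>\beta_*$ and every choice of the minimizer, the decoder \eqref{eq:decoder} achieves $(\beta,\,2/(r\sqrt{r\Delta}))$.
\end{theorem}

\begin{pf}
Suppose not. Then there is a sequence of instances with $\eps\to0$ on which one of the two bounds fails. We reach a contradiction in three steps.
\step1 We verify the assumptions of Lemma~\ref{lem:limit}(b) for $\hat c$.
\step2 We bound the limiting leakage.
\step3 We bound the limiting error.

\pstep1 The optimality condition of \eqref{eq:decoder} says that $\hat c$ is $\theta$-stationary with $\theta=\lambda W$. Comparing its objective value with that of $c^0$ and using \eqref{eq:c0}, we get $1\le W^2\le\beta_0^2(1+\eps/\lambda)$. So $W$, $\theta$ and $1/\theta$ are bounded, and Lemma~\ref{lem:limit}(a) then bounds $\|e\|$. We pass to the subsequence given by Lemma~\ref{lem:limit}(b).

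\pstep2 The factor $1+t\eps$ does not affect the limit of $\|c_{-i}\|_1/\eps$. By \eqref{eq:leak}, the inequality $b(W-b)\le W^2/4$ and Lemma~\ref{lem:constants}, this limit is
\[
\Lambda\le\frac{rW}{4\lambda\Delta}\le\frac{(1+r)\sqrt{s_*(m_*-s_*)}}{2\Delta}<\frac2{r\sqrt{r\Delta}} .
\]

\pstep3 By \eqref{eq:split}, $Y_i\hat c_i=x+O(\eps)$. Hence $y-Y_ic_i=(y-Y_i\hat c_i)-t\eps x+O(\eps^2)$, and \eqref{eq:split} gives
\[
\limsup\frac{\|y-Y_ic_i\|^2}{\eps^2}\le\|\lambda W\nu+q-tx\|^2+W^2 .
\]
By \eqref{eq:limit}, the limits satisfy $\|q\|\le\mu\Lambda\le\mu(\ip{\nu}{q}+W/(4\lambda))$, as well as the other assumptions of Lemma~\ref{lem:key}. So the right-hand side is at most $\beta_*^2<\beta^2$. Both bounds therefore hold far along the subsequence, which is a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Part 1 is Theorem~\ref{thm:upper}. Inequality \eqref{eq:tradeoff} follows from Lemma~\ref{lem:constants} and Theorem~\ref{thm:lower}, and letting $M\to\infty$ gives $\bopt=\beta_*$. The same argument proves part 3 when $\sigma_*^2>\mu+\mu^2$. Otherwise $(1-\sqrt{\mu+\mu^2})^{1/2}\beta_*\le1+\tau_*\le\beta_0$, and it suffices to show that $\bopt\ge\beta_0$. Take orthonormal vectors $x_0,x_1,x_2$, and let $\cS_i$ be the plane of $x_0$ and $x_1$. Its two points $rx_0\pm\sqrt{1-r^2}\,x_1$ have inradius $r$. Let the observed point and columns be
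\begin{equation}\label{eq:plane}
y=x_0+\eps x_2,\qquad y_\pm=rx_0\pm\sqrt{1-r^2}\,x_1-\eps x_2 .
\end{equation}
The vector $\eps x_0+rx_2$ is orthogonal to both columns. So the distance from $y$ to their span is $(1+r)\eps/\sqrt{r^2+\eps^2}=(\beta_0-o(1))\eps$.
\end{pf}

Next, we turn to the constrained program.

\begin{pf}[Proof of Theorem~\ref{thm:l1}]
Put $k=\mu/\Delta\ge4$, so that $\beta_1^2=(1+k)\beta_0^2$.
\step1 We prove the upper bound for $\gamma=\beta_1/2$.
\step2 We solve \eqref{eq:l1} exactly on an instance that gives the lower bounds.

\pstep1 As $\gamma>\beta_0$, the vector $c^0$ is strictly feasible, and every minimizer has $W\le\beta_0$. For small $\eps$, the zero vector is infeasible. Hence every minimizer has $\|e\|=\gamma$ and is $\theta$-stationary for some $\theta\in(0,(1+\eps)\gamma]$. Lemma~\ref{lem:limit}(a) bounds $1/\theta$. As in the proof of Theorem~\ref{thm:upper}, it is now enough to examine the limits in Lemma~\ref{lem:limit}(b).

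Let $a=\theta\|\nu\|\le\theta/r$. Then $a^2+b^2=\gamma^2$ and $b\le\beta_0<\gamma$, so $a>0$. By \eqref{eq:leak}, $\mu\Lambda\le kb(\beta_0-b)/a$. In terms of $\bar a=a/\beta_0$ and $\bar b=b/\beta_0\le1$, we have $\bar a^2-k/4=1/4-\bar b^2$, and therefore
\[
\Big|\bar a-\frac{\sqrt k}2\Big|=\Big|\bar b-\frac12\Big|\,\frac{\bar b+1/2}{\bar a+\sqrt k/2}\le\frac3{\sqrt k}\Big|\bar b-\frac12\Big|\le\sqrt k\,\Big|\bar b-\frac12\Big| .
\]
Squaring gives $\bar a^2+k\bar b(1-\bar b)\le\bar a\sqrt k$. Thus $a+\mu\Lambda\le\beta_0\sqrt k$, and in particular $\Lambda\le\beta_1/\mu$. By \eqref{eq:split}, the limiting value of $\|y-Y_ic_i\|^2/\eps^2$ is at most $(a+\mu\Lambda)^2+\beta_0^2\le\beta_1^2$.

\pstep2 If $\gamma<\beta_0$, the program is infeasible on \eqref{eq:plane} for small $\eps$. If $\gamma>\beta_1$, its error is $\gamma\eps$ on the noise-free instance whose only column is $y$. So let $\beta_0\le\gamma\le\beta_1$, and put
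\[
b=\beta_0/2,\qquad a=\sqrt{\gamma^2-b^2},\qquad\zeta=\Delta a/b-\eps,\qquad f=\mu x_0+\zeta x_2 .
\]
For small $\eps$ we have $0<\zeta\le2\sqrt{r\Delta}$, and hence $\|f\|^2\le\mu^2+4r\Delta\le\mu$. Let $u_1,\dots,u_p$ be the unit vertices of a regular simplex orthogonal to $x_0,x_1,x_2$, now with $p=\lceil1/\mu\rceil+1$. Add to \eqref{eq:plane} the noise-free columns $f+\sqrt{1-\|f\|^2}\,u_j$, each as its own one-dimensional subspace. Their projections onto $\cS_i$ have norm $\mu$, and their pairwise inner products lie in $[-1/(p-1),\|f\|^2]\subset[-\mu,\mu]$. The instance therefore belongs to $\cI(r,\mu,\eps)$.

Let $c$ put weight $\tau/2$ on each of $y_\pm$ and weight $\Lambda\eps/p$ on each new column, where
\[
\Lambda=\frac{b-\eps a/r}{\zeta+\eps\mu/r},\qquad\tau=\frac{1-\eps(a+\mu\Lambda)}r .
\]
These weights are positive for small $\eps$, and substitution gives $y-Yc=\eps e$ with $e=ax_0+bx_2$. Every column has the same inner product $\theta=ra-\eps b>0$ with $e$. So any feasible $c'$, with residual $\eps e'$, satisfies
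\[
\theta\|c'\|_1\ge\ip{e}{Yc'}=\theta\|c\|_1+\eps\ip{e}{e-e'}\ge\theta\|c\|_1 ,
\]
and equality forces $e'=e$. The $p+2$ columns span $\R^{p+2}$, so they are linearly independent and $c$ is the unique minimizer. As $\eps\to0$, we have $\Lambda\to b^2/(\Delta a)\ge\beta_0^2/(4\gamma\Delta)$ and
\[
\frac{\|y-Y_ic_i\|^2}{\eps^2}=(a+\mu\Lambda)^2+(1+\tau)^2\ \longrightarrow\ \Big(a+\frac{kb^2}a\Big)^2+\beta_0^2\ \ge\ 4kb^2+\beta_0^2=\beta_1^2 .
\]
This proves $\beta\ge\beta_1$ and \eqref{eq:l1lower}.
\end{pf}

For Gaussian noise, rotating all of $A\cup B_k$ would move too many columns. We move only two, and apply Le Cam's two-point method \cite{Tsybakov}.

\begin{pf}[Proof of Theorem~\ref{thm:gauss}]
Let $\delta=\Delta/r\le1/50$ and $\eta=1/(16\sqrt{nr\Delta})$.
\step1 We construct two configurations whose data distributions are close.
\step2 We find an outcome on which the decoder succeeds for both, and deduce the bound.

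\pstep1 Use the dictionary of Theorem~\ref{thm:dictionary} with
\[
M=2,\quad\tau=\frac1{\sqrt2\,r},\quad\sigma^2=1-12\delta,\quad\mu_0=(1-2\delta)r,\quad\kappa=1-\delta .
\]
The first condition in \eqref{eq:params} holds because $\sigma^2>3/4$. The left-hand side of the second equals
\[
(1-\delta)^2(1-2\delta)^2\,\frac{1-6\delta}{1-12\delta}\ge\frac{(1-6\delta)^2}{1-12\delta}>1 .
\]
As $\tau\ge\sqrt2$, we may take $A=\{\tau^{-1}x_0\pm\sqrt{1-\tau^{-2}}\,x_1\}$. A net of the two-dimensional sphere gives $|\mathcal D|=O(1/\delta)$, so $N=O(1/\Delta)$. The dimension used is $4+6(p-1)\le9/r\le n$.

In configuration $k\in\{1,2\}$, use the $k$-th labeling, take $x=x_0$, and replace the two points of $A$ by
\[
\tau^{-1}\Big(\sqrt{1-\eta^2\eps^2}\;x_0-\eta\eps v_k\Big)\pm\sqrt{1-\tau^{-2}}\,x_1\ \in\ \cS^{(k)} .
\]
For small $\eps$, the inradii still exceed $r$. The noise-free data of the two configurations are at Frobenius distance $2\eta\eps\sqrt{1-\sigma}/\tau$. Since $1-\sigma\le8\delta$, this is at most $\eps/(2\sqrt n)$, or half a standard deviation. The total variation distance between the two Gaussian laws is thus at most $1/(2\sqrt{2\pi})<0.2$.

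\pstep2 Under configuration 1, with probability at least $0.6$, the output satisfies \eqref{eq:goal} for both labelings. By Markov's inequality, with probability at least $0.95$, all noise vectors have norm at most $\sqrt{20(N+1)}\,\eps$. Let $z_\pm$ be the noise on the two moved columns. With probability $1/2$,
\[
\ip{v_1}{z-\tfrac\tau2(z_++z_-)}\ge0 .
\]
These three events have a common outcome, which we fix for each small $\eps$.

Success for labeling 2 gives $\|c_{B_1}\|_1\le\alpha\eps$. Success for labeling 1 then gives $Y_Ac_A=x_0+O(\eps)$, where $Y_A$ holds the observations of the two moved columns. They are within $O(\eps)$ of the linearly independent points of $A$, so $c_A=(\tau/2,\tau/2)+O(\eps)$. It follows that
\[
\beta\eps\ge\ip{v_1}{y-Y_Ac_A-Y_{B_1}c_{B_1}}\ge\eta\eps+\ip{v_1}{z-\tfrac\tau2(z_++z_-)}-\rho\alpha\eps-O(\eps^2).
\]
Letting $\eps\to0$ and using $\rho\le2r$, we obtain $\beta+2r\alpha\ge\eta$.
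\end{pf}

\section{Conclusions}\label{sec:conclusion}
We determined how far the guarantees for approximate subspace-sparse recovery can be improved under bounded noise. The smallest possible reconstruction error has order $\eps/\sqrt{r(r-\mu)}$. For $\mu\ge\min\{15r/16,\,2r^{4/3}\}$, its leading constant is $\beta_*$. A rescaled convex program attains this constant, and for $\mu\ge4r/5$ constrained $\ell_1$-minimization misses it at every tolerance. Our statements concern $r\le1/2$ and the first order in $\eps$. For smaller $\mu$, we determine the constant only up to a factor $1+O(\sqrt\mu)$. Also left open are the full trade-off between error and leakage, and the dependence on the ambient dimension under Gaussian noise.

\appendices
\section{Proof of Lemma \ref{lem:constants}}
Let $g=\mu^{-2}-r^{-2}$, so that $m^2-s^2=g$ for every $\tau$. The square of the function in \eqref{eq:betas} is $(1+\tau)^2m(m+s)/g$. Its logarithmic derivative, multiplied by $1+\tau$, is
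\[
2-\tau(1+\tau)\Big(\frac1{m^2}+\frac1{ms}\Big).
\]
This expression is strictly decreasing and tends to $-\infty$ as $\tau\to1/r$. It is positive at $\tau=1$, where $m^2\ge s^2\ge3$. This proves the claims on $\tau_*$, including \eqref{eq:crit}.

We have $\beta_*<\beta_1$ because $\tau_*<1/r$ and $\sigma_*\le\sigma(0)=\mu/r$. At $\tau=1/(\sqrt2\,r)$, we have $\sigma=(2r^2/\mu^2-1)^{-1/2}\ge\mu^2/r^2\ge1-2\Delta/r$. Hence $\beta_*^2\ge\tau^2/(1-\sigma)\ge1/(4r\Delta)$.

If $\mu\ge r/2$, then $s_*(m_*-s_*)=gs_*/(m_*+s_*)\le g/2\le3\Delta/r^3$. If $\mu<r/2$, then \eqref{eq:crit} gives $s_*(m_*-s_*)=\tau_*(1+\tau_*)(1-\sigma_*^2)/2\le r^{-2}\le2\Delta/r^3$.

Finally, \eqref{eq:crit} gives $\tau_*^2\le2m_*^2\sigma_*/(1+\sigma_*)\le m_*^2$. Thus $m_*^2\ge1/(2\mu^2)$ and $1-\sigma_*^2=g/m_*^2\le4\Delta/r$, which is at most $1/4$ when $\mu\ge15r/16$. Also,
\[
r^{-2}=\tau_*^2+\sigma_*^2m_*^2\le m_*^2\Big(\frac{2\sigma_*}{1+\sigma_*}+\sigma_*^2\Big)\le\frac{2\sigma_*}{\mu^2}.
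\]
So $\sigma_*^2\ge\mu^4/(4r^4)$, which is at least $2\mu$ when $\mu\ge2r^{4/3}$. As $\mu<1/2$, both $3/4$ and $2\mu$ exceed $\mu+\mu^2$.

\section{Proof of Lemma \ref{lem:limit}}
(a) Stationarity and \eqref{eq:c0} give
\[
\theta(\|c^0\|_1-\|c\|_1)\ge\ip{e}{Y(c^0-c)}=\ip{e}{\eps e-(y-Yc^0)}\ge\eps\|e\|(\|e\|-\beta_0).
\]
On the other hand, $x-X_ic_i=P(X_{-i}c_{-i}+Zc-z+\eps e)$ has norm at most $\mu\|c_{-i}\|_1+\eps(W+\|e\|)$. Representing this vector by the columns of $X_i$ and using $\mu<r$, we get
\[
\|c^0\|_1\le\|c_i\|_1+\frac{\|x-X_ic_i\|}r\le\|c\|_1+\frac{\eps(W+\|e\|)}r .
\]
The two displays imply (a).

(b) For each term of the sequence, the definitions of $r_i$ and $\mu_i$ give
\[
r\|\nu\|\le\frac{\|X_i^\top e\|_\infty}\theta\le1+\frac{\eps\|e\|}\theta,\qquad\|q\|\le(\mu+\eps)\Lambda .
\]
From $x=Yc+\eps e-z$ and stationarity, $\theta\ip{\nu}{x}=\ip{e}{x}=\theta(W-1)+O(\eps)$. Next, $P^\perp Y_{-i}c_{-i}=P^\perp(y-Y_ic_i)-\eps P^\perp e$. Stationarity and \eqref{eq:split} therefore give
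\[
\theta\Lambda=\frac{\ip{e}{Y_{-i}c_{-i}}}\eps\le\theta\ip{\nu}{q}+bW-b^2 .
\]
Since $\ip{\nu}{q}\le(\mu/r+O(\eps))\Lambda$ and $\mu<r$, the sequence $\Lambda$ is bounded, and so is $q$. A convergent subsequence thus exists, and the relations above become \eqref{eq:limit} in the limit. Inserting $\ip{\nu}{q}\le\mu\Lambda/r$ gives the first inequality in \eqref{eq:leak}. Its left-hand side is nonnegative, so $b\le W$. Finally, $W=1+\ip{\nu}{x}\le\beta_0$.

\section{Proof of Lemma \ref{lem:key}}
Here we abbreviate $m=m_*$ and $s=s_*$, and we put $K=m+s$, $g=m^2-s^2$, $W_*=1+\tau_*$ and $\tau=\ip{\nu}{x}$. Let $h=\lambda s$, so that
\[
h^{-2}=\frac{4(m-s)}s,\qquad\frac1{4\lambda}=\frac{hg}K,\qquad t=2hm,\qquad\beta_*^2=\frac{mW_*^2}{m-s}.
\]
Write $q=h\tilde q$ and $w=W\nu/s+\tilde q-2mx$. The assumption and the claim become, respectively,
\begin{gather}
\|\tilde q\|\le\mu\big(\ip{\nu}{\tilde q}+gW/K\big),\label{eq:cone}\\
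\|w\|^2+\frac{4(m-s)}sW^2\le\frac{4m}sW_*^2 .\label{eq:claim}
\end{gather}
We bound the left-hand side of \eqref{eq:claim} by a quadratic polynomial in $\tau$, and then maximize the polynomial.

First, turn the components of $\nu$ and $\tilde q$ orthogonal to $x$ into a common direction, and lengthen that of $\nu$ until $\|\nu\|=1/r$. This preserves $\tau$ and $\|\tilde q\|$, and it does not decrease $\ip{\nu}{\tilde q}$ or $\|w\|$. We may therefore work in a plane, with coordinates in which
\[
\nu=(1/r,\,0),\qquad x=\big(r\tau,\sqrt{1-r^2\tau^2}\big),\qquad\tilde q=\Big(\frac W{rK}+\xi_1,\ \xi_2\Big).
\]
Squaring \eqref{eq:cone} and using $g=\mu^{-2}-r^{-2}$, we obtain
\[
\frac{\xi_1^2}{a_1}+\frac{\xi_2^2}{a_2}\le W^2,\qquad a_1=\frac1{\mu^2K^2},\quad a_2=\frac g{K^2}.
\]
Moreover, $w=(w_1+\xi_1,\,w_2+\xi_2)$, where
\[
w_1=\Big(\frac1s+\frac1K\Big)\frac Wr-2mr\tau,\qquad w_2^2=4m^2(1-r^2\tau^2).
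\]
Let $D=1-1/(r^2K^2)$. By \eqref{eq:crit}, $\tau_*+\tau_*^2\le2ms$, and hence
\begin{equation}\label{eq:D}
K^2D=m^2+2ms-\tau_*^2\ge\tau_*>0 .
\end{equation}
Since $a_1+D=a_2+1=2m/K$, the Cauchy--Schwarz inequality gives
\[
(w_1+\xi_1)^2\le\frac{2m}K\Big(\frac{w_1^2}D+\frac{\xi_1^2}{a_1}\Big),\qquad
(w_2+\xi_2)^2\le\frac{2m}K\Big(w_2^2+\frac{\xi_2^2}{a_2}\Big).
\]
So the left-hand side of \eqref{eq:claim} is at most
\[
\Psi(\tau)\triangleq\frac{2m}K\Big(W^2+\frac{w_1^2}D+w_2^2\Big)+\frac{4(m-s)}sW^2,\qquad W=1+\tau .
\]
This is a polynomial of degree at most two in $\tau$, which we regard as defined on all of $\R$.

At $\tau=\tau_*$, we use $r^{-2}=\tau_*^2+s^2$ and \eqref{eq:crit} in the form $2m=\tau_*W_*K/(ms)$. They give
\[
w_1=\frac{rW_*sKD}m,\qquad w_2^2=\Big(\frac{rW_*\tau_*K}m\Big)^2,\qquad
\frac{w_1^2}D+w_2^2=\frac{K^2-s^2}{m^2}W_*^2=\Big(\frac{2K}m-1\Big)W_*^2 .
\]
Therefore $\Psi(\tau_*)=4mW_*^2/s$. The same relations give
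\begin{align*}
\frac{\Psi'(\tau_*)}{2W_*}&=\frac{2m}K\Big(1+\frac{m+2s}m-2r^2sK-\frac{2r^2\tau_*^2K}s\Big)+\frac{4(m-s)}s\\
&=\frac{2m}K\Big(\frac{2K}m-\frac{2K}s\Big)+\frac{4(m-s)}s=0 .
\end{align*}
Finally, by \eqref{eq:D} and \eqref{eq:crit},
\[
\Psi(-1)=\frac{8m^3}K\Big(1+\frac1{K^2D}\Big)\le\frac{8m^3W_*}{K\tau_*}=\frac{4m}sW_*^2=\Psi(\tau_*).
\]
Thus $\Psi(\tau)=\Psi(\tau_*)-C_0(\tau-\tau_*)^2$ with $C_0\ge0$, which proves \eqref{eq:claim}.

\end{document}
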